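\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{Number of observation nodes needed to identify a source in a forced network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many nodes of a network must be observed to determine the position and the nonzero signal of a single source in the graph wave equation, the initial state being known. For connected unweighted graphs on $N\ge3$ nodes with simple Laplacian spectrum, we prove that the worst case is exactly $\lceil N/2\rceil$ nodes. We then construct, for infinitely many $N$, an $N/8$-connected unweighted graph whose Laplacian eigenvectors have no zero component and which still requires at least $N/4$ observation nodes. A variant has bounded degree and connectivity above any prescribed constant, and requires $(1/4-\varepsilon)N$ nodes. On these networks any one node determines a free oscillation completely, whereas identifying every possible source takes a fixed fraction of the nodes.
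\end{abstract}

\section{Introduction}

Small oscillations of power grids and of fluid networks are modelled by a wave equation whose spatial operator is the graph Laplacian. A faulty device acts on such a system as a force applied at one node. The inverse source problem is to recover this node and the force from records taken at as few nodes as possible.

Caputo, Hamdi and Knippel \cite{CHK} studied this problem for graphs with simple Laplacian spectrum. They proved that two observation nodes suffice under three conditions. The pair must be \emph{strategic}, meaning that no eigenvector vanishes on it; a Fourier coefficient of the signal must be nonzero; and certain submatrices of a shifted Laplacian must be invertible. They showed that a \emph{joint}, or cut vertex, can make the third condition fail. From this they derived a placement rule based on the biconnected components, and reported that the condition held in their computations when the rule was followed. Caputo and Hamdi \cite{CH} later treated several simultaneous disturbances, proving uniqueness for strategic ``dominantly absorbent'' sets, which contain at least half of the nodes.

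Related questions have been studied in control theory. Rapisarda, Everts and Camlibel \cite{REC} give graph conditions for fault detection and isolation. Sun \cite{Sun} characterizes the localization of a sinusoidal source by the non-proportionality of the measured responses. If the nonzero entries of the system matrix are independent generic parameters, the rank of a transfer matrix is a maximal number of disjoint paths \cite{Woude}. By Menger's theorem, any two sensors then separate all sources on a graph with no joint; see \cite{PBB} for the role of connectivity in consensus networks. For unit weights, Aguilar \cite{Aguilar} observed that twin nodes can force strategic sets to be large even when the spectrum is simple. In the combinatorial analogue of our problem, where nodes are told apart by their observed neighbours, Bousquet et al.\ \cite{Bousquet} obtained the bound $\lceil 5N/8\rceil$ for twin-free graphs without isolated nodes.

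These results suggest that few sensors should suffice on a well connected graph whose nodes are all strategic. We show that this is false. For infinitely many $N$ there is an unweighted $N/8$-connected graph in which every node is strategic and every set of fewer than $N/4$ nodes confuses two sources (Theorem \ref{dense}). Nearly the same fraction is needed on some graphs of bounded degree (Theorem \ref{sparse}). Thus the third condition of \cite{CHK} cannot be replaced by such connectivity assumptions, even if two sensors are replaced by $o(N)$. We also find the exact worst case under the standing assumption of \cite{CHK}: on a connected unweighted graph with simple spectrum and $N\ge3$, $\lceil N/2\rceil$ well chosen nodes suffice, and this is optimal for each $N$ (Theorem \ref{half}). In particular, the number $N/4$ is within a factor two of the largest possible.

Section 2 turns identifiability into a covering problem, and section 3 establishes the bound $\lceil N/2\rceil$. The highly connected examples are built in section 4, and section 5 contains concluding remarks. Two spectral computations are deferred to the appendix.

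\section{Mathematical modelling and technical results}

Let $G$ be a connected simple graph with node set $V$ and $N=|V|\ge3$. Edges have weight one, except in Remark \ref{weights}. We write $L=-\Delta$ for the positive semi-definite Laplacian, $e_v$ for the coordinate vectors and $\one$ for the all-ones vector. A source $(\lambda,p)$ generates the solution of
\begin{equation}\label{wave}
\ddot X(t)+LX(t)=\lambda(t)e_p\quad\mbox{in }(0,T),
\end{equation}
where $X(0)$ and $\dot X(0)$ are given. As in \cite{CHK}, an \emph{admissible} source has $p\in V$ and $\lambda\in L^2(0,T)$, with $\lambda=0$ near $T$. We exclude the zero signal, for which $p$ has no meaning.

\begin{definition}
A set $O\subset V$ is \emph{identifying} if distinct admissible sources always give distinct records $\{X_i(t):\ i\in O,\ 0<t<T\}$. The smallest size of an identifying set is denoted by $\sigma(G)$.
\end{definition}

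The obstructions to identification are described by vectors of rational functions of a variable $z$, which stands for $\partial_t^2$.

\begin{definition}
A nonzero vector $u\in\R(z)^V$ is \emph{blind} if $(zI+L)u$ has at most two nonzero components. The nodes carrying these components are the \emph{sources} of $u$. The support of a blind vector is a \emph{blind set}.
\end{definition}

The next lemma is a finite time version of the usual rank test for fault isolation; compare \cite{Sun}.

\begin{lemma}\label{cover}
A set of nodes is identifying if and only if it meets every blind set.
\end{lemma}

\pf Put $R(z)=(zI+L)^{-1}$. Since $G$ is connected, all entries of $R(z)$ are positive for $z>0$. The empty set has neither property, so let $O\ne\emptyset$.

Suppose that a blind vector $u$ vanishes on $O$. After clearing denominators, $u$ is polynomial and $(zI+L)u=\alpha e_p-\beta e_q$ with $p\neq q$. Neither $\alpha$ nor $\beta$ is zero, because no column of $R$ has a zero entry. Take $0\ne\psi\in C_c^\infty(0,T)$. The sources $(\alpha(\partial_t^2)\psi,p)$ and $(\beta(\partial_t^2)\psi,q)$ are admissible. Their states differ by $u(\partial_t^2)\psi$, which vanishes on $O$.

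Conversely, let two distinct admissible sources $(\lambda_1,p)$ and $(\lambda_2,q)$ give the same records. The matrix $\Phi(t)=\sin(t\sqrt L)/\sqrt L$ is entire in $t$ and has Laplace transform $R(s^2)$. For $i\in O$,
\[
\Phi_{ip}*\lambda_1=\Phi_{iq}*\lambda_2\quad\mbox{in }(0,T).
\]
By Titchmarsh's theorem \cite{Tit}, convolution with a nonzero entire function is injective on $L^2(0,T)$. Hence $p\ne q$. For $i,j\in O$, eliminating $\lambda_2$ gives
\[
(\Phi_{ip}*\Phi_{jq}-\Phi_{jp}*\Phi_{iq})*\lambda_1=0\quad\mbox{in }(0,T).
\]
The entire function in parentheses is therefore zero, so $R_{ip}R_{jq}=R_{jp}R_{iq}$. For a fixed $j\in O$, the vector $R(R_{jq}e_p-R_{jp}e_q)$ is blind and vanishes on $O$. \epf

There are two elementary examples. If $v$ is a \emph{leaf}, that is, a node of degree one, then $e_v$ is blind. If $p,q$ are \emph{twins}, that is, have the same neighbours outside $\{p,q\}$, then $e_p-e_q$ is an eigenvector of $L$ and is blind.

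\begin{lemma}\label{minimal}
Let $F$ be a blind set that is minimal for inclusion. Then $F$ is a single leaf, or a pair of twins, or $|F|\ge3$ and $F$ is the support of a blind vector whose sources lie in $F$.
\end{lemma}

\pf The case $|F|=1$ is immediate. Let $|F|\ge2$, let $u$ be blind with support $F$, and let $L_F$ be the principal submatrix of $L$ on $F$. As $zI+L_F$ is invertible, $u$ has a source $p\in F$.

Suppose it also has a source $q\notin F$. Then $u$ is a multiple of $f^p=(zI+L_F)^{-1}e_p$, extended by zero. The components of $f^p$ on $F$ are nonzero functions and are nonnegative for $z>0$. So every node outside $F$ with a neighbour in $F$ is a source, and $q$ is the only such node. Choose $p'\in F\setminus\{p\}$. The vectors $f^p$ and $f^{p'}$ are independent, with sources in $\{p,q\}$ and $\{p',q\}$. Some nonzero combination of them has no source at $q$. It is blind, and its support is $F$ by minimality.

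We may thus take the sources in $F$. If $F=\{p,q\}$, the equation at any other node shows that this node is adjacent to both of $p,q$ or to neither. \epf

\section{Identifiability from half of the nodes}

\begin{theorem}\label{half}
If $G$ is connected and unweighted, has $N\ge3$ nodes and has simple Laplacian spectrum, then $\sigma(G)\le\lceil N/2\rceil$. For every $N\ge3$, some such graph attains equality.
\end{theorem}

The proof follows the pattern of Ore's bound for dominating sets \cite{Ore}, where the complement of a minimal solution is again a solution. Here this property comes from the symmetry of $L$.

\medskip
\pf {\bf 1. Leaves and twins.} Non-proportional eigenvectors are orthogonal, so the twin pairs are disjoint. Two leaves with a common neighbour give the eigenvalue $1$, so there is at most one such pair. Let $\Lambda$ be the set of leaves and $B$ the set of their neighbours. Then $|\Lambda|\le|B|+1$.

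Let $P$ be the union of the twin pairs that do not consist of leaves, and let $P_1$ contain one node of each. Twins have equal degrees and a node of $B$ has no twin, so $\Lambda$, $B$, $P$ are disjoint. Put $U=V\setminus(\Lambda\cup B\cup P)$.

Let $A^*$ be the adjacency matrix, with diagonal entry $1$ at each node adjacent to its twin. It is symmetric, twins have equal rows in it, and $L=\mathrm{diag}(d^*_v)-A^*$ for suitable integers $d^*_v$.

{\bf 2. The remaining blind sets.} Let $\mathcal F$ be the family of minimal blind sets disjoint from $\Lambda\cup P_1$. By Lemma \ref{minimal}, each $F\in\mathcal F$ has at least three nodes and supports a blind vector $u$ with sources in $F$. We have
\begin{equation}\label{free}
(A^*u)_v=(z+d_v^*)u_v\quad\mbox{whenever $v$ is not a source of $u$.}
\end{equation}
Thus $A^*u$ vanishes outside $F$, and in particular on $\Lambda\cup P_1$. Its vanishing on $\Lambda$ means that $F\cap B=\emptyset$. Its vanishing on $P_1$ implies its vanishing on $P$. Therefore $A^*u$ is supported in $F\cap U$. By (\ref{free}), every node of $F$ that is not a source lies in $U$, and there is at least one such node.

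{\bf 3. Two identifying sets.} Choose $O_1\subset U$ minimal among the sets meeting every member of $\mathcal F$. We claim that $U\setminus O_1$ also meets every member.

Otherwise some $F\in\mathcal F$, with vector $u$, satisfies $F\cap U\subset O_1$. Let $v\in F$ be a node that is not a source of $u$, so that $v\in O_1$. By minimality of $O_1$ there is $F'\in\mathcal F$, with vector $u'$, such that $F'\cap O_1=\{v\}$. Then $F\cap F'\cap U=\{v\}$. For independent variables $z,z'$, the identity $\langle A^*u(z),u'(z')\rangle=\langle u(z),A^*u'(z')\rangle$ reduces to
\[
(z+d_v^*)\,u_v(z)\,u'_v(z')=u_v(z)\,(A^*u')_v(z').
\]
After division by $u_v(z)$, the left side depends on $z$ and the right side does not. This contradiction proves the claim.

By Lemma \ref{cover}, both $\Lambda\cup P_1\cup O_1$ and $\Lambda\cup P_1\cup(U\setminus O_1)$ are identifying. Their sizes add up to $2|\Lambda|+|P|+|U|\le N+1$, which gives the upper bound.

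{\bf 4. Equality.} Take a path $b_1,\dots,b_m$ with $m=\lfloor N/2\rfloor$. Attach a leaf to each $b_i$, and a second leaf to $b_1$ if $N$ is odd. All $\lceil N/2\rceil$ leaves must be observed. To see that the spectrum is simple, let $L\phi=\theta\phi$. If $\theta\ne1$, a leaf attached to $b_i$ has value $\phi_{b_i}/(1-\theta)$, and the equations along the path determine $\phi$ from $\phi_{b_1}$. If $\theta=1$, then $\phi$ vanishes on the path and sums to zero over the leaves attached to each $b_i$. In both cases the eigenspace has dimension at most one. \epf

\begin{remark}\label{weights}
The theorem depends on the weights being equal. Give the edge $ij$ of the complete graph the weight $\rho_i\rho_j$, where the $\rho_i$ are distinct and arbitrarily close to $1$. Then $L=(\sum_i\rho_i)\,\mathrm{diag}(\rho)-\rho\rho^\top$. An eigenvector with a zero component would be orthogonal to $\rho$ and an eigenvector of $\mathrm{diag}(\rho)$, which is impossible. So the spectrum is simple and every node is strategic. Yet $\rho_qe_p-\rho_pe_q$ is blind for all $p\ne q$. Lemma \ref{cover} holds with the same proof, and shows that $N-1$ nodes are needed.
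\end{remark}

\section{Networks with no joint and only strategic nodes}

Call a real symmetric matrix \emph{fully strategic} if none of its eigenvectors has a zero component. This forces its spectrum to be simple. A vector $c$ is \emph{cyclic} for $M$ if $c,Mc,M^2c,\dots$ span the whole space; for symmetric $M$, this means that no eigenvector is orthogonal to $c$. Thus $M$ is fully strategic exactly when each $e_v$ is cyclic.

A graph is fully strategic if its Laplacian is. Such a graph has no twins, and by \cite{CHK} the record at any one node determines any solution of the unforced equation. We prove the following results.

\begin{theorem}\label{dense}
For every sufficiently large prime $n$ there is an unweighted graph $G_n$ on $N=64n$ nodes which is fully strategic, is $N/8$-connected, and satisfies $\sigma(G_n)\ge N/4$.
\end{theorem}

\begin{theorem}\label{sparse}
For every integer $\kappa\ge2$ and every $\varepsilon>0$ there is a constant $C$ with the following property. For infinitely many $N$, some fully strategic, $\kappa$-connected, unweighted graph $G$ on $N$ nodes has maximum degree at most $C$ and satisfies $\sigma(G)\ge(1/4-\varepsilon)N$.
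\end{theorem}

\subsection{A blind set of four nodes}

\begin{definition}
Four nodes $p,q,a,b$ form a \emph{cell} if
\begin{enumerate}
\item $pa,pb$ are edges and $qa,qb$ are not;
\item $pq,ab$ are both non-edges (type $0$) or both edges (type $1$);
\item outside the cell, $a$ and $b$ have disjoint sets of neighbours of the same size $\delta\ge1$, and the outside neighbours of each of $p,q$ form the union of these two sets.
\end{enumerate}
\end{definition}

\begin{lemma}\label{cell}
Every cell is a blind set.
\end{lemma}

\pf Put
\begin{equation}\label{cellvector}
u=(z+\delta+1)e_p-(z+\delta+2)e_q+e_a+e_b .
\end{equation}
Since $u_p+u_q+u_a=u_p+u_q+u_b=0$, the vector $(zI+L)u$ vanishes outside the cell. At $a$ and at $b$ it equals $z+\delta+1-u_p=0$. \epf

For instance, in a cell of type $0$, the signal $\lambda=(\partial_t^2+2\delta)(\partial_t^2+\delta+2)\psi$ at $q$ and the signal $\lambda+\ddot\psi$ at $p$ produce the same state at every node outside the cell, for any $\psi\in C_c^\infty(0,T)$. Unlike a twin pair, a cell need not support an eigenvector. Our task is to assemble a graph entirely out of cells so that no eigenvector vanishes anywhere.

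\subsection{Eigenvectors without zero components}

We begin with an arithmetic form of standard facts about rank one perturbations. Degrees of algebraic numbers are taken over $\Q$.

\begin{lemma}\label{rankone}
Let $M$ be a symmetric rational $r\times r$ matrix and $c\in\Q^r$. Assume that no coordinate vanishes identically on $E=\mathrm{span}(c,Mc,\dots)$. For $\mu\in\R$ let $M_\mu$ be the restriction of $M+\mu cc^\top$ to $E$.
\begin{enumerate}
\item A number $\theta$ is an eigenvalue of $M_\mu$ for at most one $\mu$, and this $\mu$ lies in $\Q(\theta)$.
\item There are at most $r^2$ values of $\mu$ for which an eigenvector of $M_\mu$ has a zero component. They are algebraic of degree at most $r$.
\end{enumerate}
\end{lemma}

\pf The vector $c$ is cyclic for each $M_\mu$. So the eigenvalues are simple and no eigenvector is orthogonal to $c$. If $M_\mu\phi=\theta\phi$ and $M_{\mu'}\phi'=\theta\phi'$, then $(\mu-\mu')\langle c,\phi\rangle\langle c,\phi'\rangle=0$, whence $\mu=\mu'$.

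Let $d(\theta)=\det(\theta I-M_0)$ and $f(\theta)=d(\theta)(\theta I-M_0)^{-1}c$. The components of $f$ are rational polynomials of degree less than $r$. None is zero, by the assumption on $E$ and the expansion $(\theta I-M_0)^{-1}c=\sum_j\theta^{-j-1}M^jc$. Moreover
\[
\det(\theta I-M_\mu)=d-\mu\langle c,f\rangle,\qquad
(\theta I-M_\mu)f=(d-\mu\langle c,f\rangle)c .
\]
At an eigenvalue $\theta$ of $M_\mu$ we have $\langle c,f(\theta)\rangle\ne0$, since otherwise $\theta$ would be an eigenvalue for all $\mu$. Hence $\mu=d(\theta)/\langle c,f(\theta)\rangle$, and the eigenvector is $f(\theta)$. It has a zero component only if $\theta$ is a root of one of the $r$ components of $f$. \epf

Next we need regular graphs whose eigenvalues avoid these exceptional values. Choose integers and a prime $n$ with
\begin{equation}\label{params}
1\le s_1<s_2,\qquad s_3>s_1+s_2,\qquad s=s_1+s_2+s_3,\qquad n>2s^2 .
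\end{equation}
Let $g_1,g_2,g_3$ be the nonzero elements of $\Z_2^2$. The \emph{sum graph} $H$ has node set $\Gamma=\Z_2^2\times\Z_n$, and two nodes are adjacent when their sum belongs to $\bigcup_i\{g_i\}\times\{1,\dots,s_i\}$. It has no loops and is $s$-regular. We write $A$ for its adjacency matrix and $\Pi$ for the orthogonal projection of $\R^\Gamma$ onto the constants.

\begin{lemma}\label{sum}
The matrix $A$ is fully strategic. Its eigenvalues are $s$, the three integers $2s_i-s$, and algebraic numbers of degree at least $(n-1)/2$. If $2l+1<n$, no eigenvector sums to zero over $\{0\}\times\{-l,\dots,l\}$.
\end{lemma}

The proof is given in the appendix.

\begin{proposition}\label{lift}
Let $M,M'$ be symmetric rational $r\times r$ matrices, with $M'$ fully strategic, and let $c\in\Q^r$ be cyclic for $M$. Fix a sign, an integer $s\ge s_0(r):=8(r^2+r)+7$ and a prime $n>2s^2$. Then there is a sum graph of degree $s$ on $4n$ nodes for which
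\begin{equation}\label{tensor}
M'\otimes\Pi+M\otimes(I-\Pi)\pm cc^\top\otimes(A-s\Pi)
\end{equation}
is fully strategic. Its eigenvectors are of the form $\phi\otimes\psi$, with $\psi$ an eigenvector of $A$.
\end{proposition}

\pf Diagonalizing $A$ splits (\ref{tensor}) into the block $M'$ and the blocks $M\pm\mu cc^\top$, one for each eigenvalue $\mu\ne s$ of $A$. By Lemma \ref{rankone}, the latter blocks have pairwise disjoint spectra. Call $\mu$ bad if $M\pm\mu cc^\top$ is not fully strategic or shares an eigenvalue with $M'$. By the same lemma there are at most $\rho=r^2+r$ bad values, all of degree at most $r$.

Choose $s_1\in[1,\rho+1]$ so that $2s_1-s$ is not bad. Among the $2\rho+1$ integers $s_2\in[\rho+2,3\rho+2]$, choose one for which neither $2s_2-s$ nor $2s_3-s$ is bad, where $s_3=s-s_1-s_2$. Then (\ref{params}) holds. The irrational eigenvalues of $A$ have degree greater than $r$ and are not bad either. All blocks are therefore fully strategic with disjoint spectra, and the conclusion follows from Lemma \ref{sum}. \epf

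\subsection{Highly connected networks}

Let $H$ be a sum graph on $h=4n$ nodes, to be specified below, and put $k=h-1$. For each $(i,g)\in\{1,2,3,4\}\times\Gamma$ take four nodes $p,q,a,b$ with the internal edges of a cell, of type $0$ if $i\le2$ and of type $1$ if $i\ge3$. An \emph{$a$-link} between two such quadruples consists of the nine edges between their sets $\{p,q,a\}$. A \emph{$b$-link} is defined in the same way with $\{p,q,b\}$. For all $g\ne g'$ we put
\begin{itemize}
\item an $a$-link between $(i,g)$ and $(i,g')$ for $i=1,4$;
\item a $b$-link between $(1,g)$ and $(2,g')$, and one between $(3,g)$ and $(4,g')$;
\item an $a$-link between $(i,g)$ and $(i,g')$ for $i=2,3$, if $gg'$ is not an edge of $H$;
\item an $a$-link between $(2,g)$ and $(3,g')$, if $gg'$ is an edge of $H$.
\end{itemize}
This defines $G_n$. Two quadruples share at most one link, and each has $k$ links of each kind. Thus the $N=16h$ nodes are partitioned into $N/4$ cells, all with $\delta=3k$.

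In the order $p,q,a,b$, let $\xi=(1,1,1,0)^\top$, $\eta=(1,1,0,1)^\top$ and $D=\mathrm{diag}(2,2,1,1)$. The internal Laplacian of a cell of type $\tau$ is
\[
L_\tau=\begin{pmatrix}2+\tau&-\tau&-1&-1\\-\tau&\tau&0&0\\-1&0&1+\tau&-\tau\\-1&0&-\tau&1+\tau\end{pmatrix}.
\]
For a real $w$, put $W_\tau=L_\tau+3kD-w\xi\xi^\top$ and
\[
M(w)=\begin{pmatrix}W_0&-w\eta\eta^\top&0&0\\-w\eta\eta^\top&W_0&0&0\\0&0&W_1&-w\eta\eta^\top\\0&0&-w\eta\eta^\top&W_1\end{pmatrix},
\qquad c=\begin{pmatrix}0\\ \xi\\-\xi\\0\end{pmatrix}.
\]
The complete graph on $\Gamma$ has adjacency matrix $k\Pi-(I-\Pi)$. Hence the Laplacian of $G_n$ is
\begin{equation}\label{lap}
L=M(k)\otimes\Pi+M(-1)\otimes(I-\Pi)+cc^\top\otimes A .
\end{equation}

\begin{lemma}\label{cyclic}
Let $k$ be sufficiently large. Then $c$ is cyclic for $M(-1)$. The vectors $M(k)^jc$, $j\ge0$, span $\one^\perp$, and the kernel of $M(k)$ has dimension two and contains $\one$.
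\end{lemma}

This lemma is also proved in the appendix.

\medskip
\noindent{\bf Proof of Theorem \ref{dense}.} Lemmas \ref{cover} and \ref{cell} give $\sigma(G_n)\ge N/4$.

Apply Lemma \ref{rankone} to $M(k)$, with $E=\one^\perp$. There is an integer $s$ between $s_0(16)$ and $s_0(16)+256$ such that no eigenvector of $M'=M(k)+s\,cc^\top$ in $E$ has a zero component. Since $0$ is an eigenvalue of $M(k)$ on $E$, it is not an eigenvalue of $M'$ on $E$. As $M'\one=0$, the matrix $M'$ is fully strategic. The integer $s$ is bounded independently of $n$, so $n>2s^2$ for large $n$. Proposition \ref{lift}, with $M=M(-1)$, now provides a graph $H$ for which (\ref{lap}) is fully strategic.

It remains to check the connectivity. Let $V_i^a$ and $V_i^b$ be the unions of the sets $\{p,q,a\}$ and $\{p,q,b\}$ over the cells $(i,g)$, $g\in\Gamma$. Delete fewer than $2h=N/8$ nodes. More than $h$ nodes survive in each of these eight sets. A node of $V_i^a$ is adjacent to all but at most $3s+3$ nodes of $V_i^a$. Between $V_1^b$ and $V_2^b$, and between $V_3^b$ and $V_4^b$, each node misses only three nodes of the other side. Since $h>6s+6$, taking common neighbours shows that the survivors in each of
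\[
V_1^a,\quad V_1^b\cup V_2^b,\quad V_2^a,\quad V_3^a,\quad V_3^b\cup V_4^b,\quad V_4^a
\]
induce a connected graph. Each intersection $V_i^a\cap V_i^b$ has $2h$ nodes and so contains a survivor. Finally, the edges between $V_2^a$ and $V_3^a$ form a regular bipartite graph. They include $3h$ disjoint edges, one of which survives. The remaining graph is therefore connected. \epf

\begin{remark}
On $G_n$ every pair $\{i,j\}$ is strategic and there is no joint, but the third condition of \cite[Theorem 4.3]{CHK} fails for every pair, every $m$ and every $T$. Indeed, take a cell avoiding $i,j$ and evaluate (\ref{cellvector}) at $z=-(m\pi/T)^2$. This gives a nonzero kernel vector of the matrix obtained from $\Delta+(m\pi/T)^2I$ by deleting the columns $i,j$ and the rows $p,q$.
\end{remark}

\subsection{Networks of bounded degree}

\noindent{\bf Proof of Theorem \ref{sparse}.} Fix a graph $G_n$ as above with $n>2\kappa+1$ and $(2\kappa+1)/(64n)<\varepsilon$, and let $L$ be its Laplacian. Let $Z$ consist of the nodes $p$ of the cells $(1,g)$ with $g\in\{0\}\times\{-\kappa,\dots,\kappa\}$, and let $c$ now be the indicator vector of $Z$. The eigenvectors of $L$ are tensor products. By the last assertion of Lemma \ref{sum}, none is orthogonal to $c$, so $c$ is cyclic for $L$. Put
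\[
M=L+s|Z|\,\mathrm{diag}(c),\qquad M'=M-s\,cc^\top .
\]
The requirements that $c$ be cyclic for $M$ and that each $e_v$ be cyclic for $M'$ say that finitely many polynomials in $s$ do not vanish. They hold at $s=0$, so we can fix an integer $s\ge s_0(64n)$ at which they hold.

For any prime $n'>2s^2$, let $H'$ be the sum graph on $4n'$ nodes given by Proposition \ref{lift} with the minus sign, and let $A'$ be its adjacency matrix. Take one copy of $G_n$ for each node of $H'$, and join two copies of $Z$ completely whenever their indices are adjacent. The resulting Laplacian is $M\otimes I-cc^\top\otimes A'$. This is the matrix (\ref{tensor}), so it is fully strategic.

The degrees are at most $64n+s|Z|$, independently of $n'$. The graph $H'$ is connected because its eigenvalue $s$ is simple. After deletion of fewer than $\kappa$ nodes, each copy of $G_n$ remains connected and keeps a node of $Z$, so the whole graph remains connected. In each copy, the $16n-2\kappa-1$ cells disjoint from $Z$ are still cells. Lemmas \ref{cover} and \ref{cell} complete the proof. \epf

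\section{Conclusion}

For connected unweighted networks with simple spectrum and $N\ge3$, identifying one source takes exactly $\lceil N/2\rceil$ observation nodes in the worst case. Requiring in addition that every node be strategic and that the graph be $N/8$-connected does not change the linear order of this number. Besides joints and vanishing eigenvectors, a placement rule must therefore take account of cancellations such as (\ref{cellvector}).

We have not determined the best constant for fully strategic networks of high connectivity; it lies between $1/4$ and $1/2$. Our lower bounds concern uniqueness among all admissible signals, and prior information on the signal may reduce the number of sensors. The examples are very large, and we have made no attempt to minimize their size.

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{sum}.} We use the diagonalization of sum graphs by characters from \cite[Theorem 2.1]{DGMS}. Let $\zeta=e^{2\pi\mathrm i/n}$. Recall that a rational combination of $1,\zeta,\dots,\zeta^{n-1}$ vanishes only if all its coefficients are equal.

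A character of $\Gamma$ has the form $\chi(g,j)=\omega(g)\zeta^{tj}$, where $\omega$ is a character of $\Z_2^2$ and $t\in\Z_n$. It satisfies $A\chi=S_{\omega,t}\,\bar\chi$, with
\[
S_{\omega,t}=\sum_jf_\omega(j)\zeta^{tj},\qquad f_\omega=\sum_{i=1}^3\omega(g_i)\,\one_{\{1,\dots,s_i\}} .
\]
The characters with $t=0$ are real eigenvectors without zeros. Their eigenvalues $S_{\omega,0}$ are $s$ and the $2s_i-s$, and have distinct absolute values. For $t\ne0$ write $S_{\omega,t}=|S_{\omega,t}|e^{\mathrm i\vartheta}$. The real and imaginary parts of $e^{-\mathrm i\vartheta/2}\chi$ are eigenvectors with eigenvalues $\pm|S_{\omega,t}|$. Taking $t$ up to sign, we obtain a basis.

Put $K=s_3-1$. Since $f_\omega(1)f_\omega(s_3)\ne0$, we have
\[
|S_{\omega,t}|^2=\sum_{|j|\le K}r_\omega(j)\zeta^{tj},\qquad r_\omega(j)\in\Z,\quad r_\omega(K)\ne0,\quad \sum_jr_\omega(j)=S_{\omega,0}^2 .
\]
Suppose $|S_{\omega,t}|=|S_{\omega',t'}|$ with $t,t'\ne0$. The two expansions together involve fewer than $n$ powers of $\zeta$, so they agree coefficient by coefficient. Summing the coefficients gives $\omega=\omega'$. Also $tK\equiv t'i$ and $t'K\equiv tj$ modulo $n$ for some $|i|,|j|\le K$. Then $ij\equiv K^2$, and $n>2K^2$ forces $i=j=\pm K$. Hence $t'=\pm t$. For fixed $\omega$, the numbers $|S_{\omega,t}|^2$ are thus $(n-1)/2$ distinct Galois conjugates. This proves the assertion on degrees and the simplicity of the spectrum.

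If an eigenvector with $t\ne0$ vanishes at $(g,j_0)$, then $e^{-\mathrm i\vartheta}\zeta^{2tj_0}$ is real, and so is $S_{\omega,t}\zeta^{-2tj_0}$. Comparing the latter with its conjugate gives $f_\omega(2j_0+j)=f_\omega(2j_0-j)$ on $\Z_n$. As $n>2s_3$, this reflection exchanges the ends $1$ and $s_3$ of the support. But $f_\omega$ is constant on the last $s_1+1$ points of $\{1,\dots,s_3\}$ and is not constant on the first $s_1+1$, a contradiction.

Finally, the sum of an eigenvector over $\{0\}\times\{-l,\dots,l\}$ is its value at $(0,0)$ multiplied by the nonzero real number $\sum_{|j|\le l}\zeta^{tj}$. \epf

\noindent{\bf Proof of Lemma \ref{cyclic}.} Let $w\in\{-1,k\}$. On the vectors $(\phi,\pm\phi,0,0)$ and $(0,0,\phi,\pm\phi)$, the matrix $M(w)$ acts as
\[
Q_\tau^\pm=L_\tau+3kD-w(\xi\xi^\top\pm\eta\eta^\top),
\]
with $\tau=0$ and $\tau=1$ respectively. The component of $c$ in each of these four subspaces is a nonzero multiple of $\xi$. We show that $\xi$ is cyclic for each $Q_\tau^\pm$, and that the four spectra are disjoint with one exception: for $w=k$ we have $Q_0^+\one=Q_1^+\one=0$. The iterates of $c$ then span a space of dimension $16$ if $w=-1$, and of dimension $15$ if $w=k$. In the second case this space lies in $\one^\perp$, and the lemma follows.

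{\bf 1. No eigenvector is orthogonal to $\xi$ or to $\eta$.} Such a vector $\phi$ would be an eigenvector of
\[
S=L_\tau+3kD-\nu(\xi\xi^\top+\eta\eta^\top)
\]
for some $\nu\in\{\pm1,\pm k\}$. Let $\theta$ be its eigenvalue. Since $S$ commutes with the exchange of $a$ and $b$, we may assume $\langle\xi,\phi\rangle=0$.

If $\phi_a=\phi_b$, then $\langle\eta,\phi\rangle=0$ too. So $(L_\tau+3kD)\phi=\theta\phi$ and $\theta>0$. As $D\one=\xi+\eta$, summing the components gives $\langle\one,\phi\rangle=0$. Hence $\phi_a=\phi_b=0$. Row $a$ gives $\phi_p=0$, and so $\phi=0$, which is impossible.

If $\phi_a\ne\phi_b$, the antisymmetric part of $\phi$ is a nonzero multiple of $e_a-e_b$, so $\theta=3k+1+2\tau-\nu$. The symmetric part is also nonzero, because $\langle\xi,e_a-e_b\rangle\ne0$. Put $y=6k-\theta\ge2k-3\ge1$. On symmetric vectors, in the coordinates $(\phi_p,\phi_q,\phi_a)$, the matrix of $S-\theta I$ is
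\[
\begin{pmatrix}y+2+\tau-2\nu&-\tau-2\nu&-2-2\nu\\-\tau-2\nu&y+\tau-2\nu&-2\nu\\-1-\nu&-\nu&-2\tau\end{pmatrix},
\]
and it must be singular. However, its determinant divided by $-2$ equals
\[
\begin{array}{ll}
(2\nu^2+2\nu+1)y+2\nu(\nu-1)&\mbox{if }\tau=0,\\[2pt]
y^2+(2\nu^2-2\nu+5)y+6\nu^2-10\nu+3\quad&\mbox{if }\tau=1,
\end{array}
\]
and both expressions are positive for integer $\nu$ and $y\ge1$.

Thus $\xi$ and $\eta$ are cyclic for each $Q_\tau^\pm$. As $Q_\tau^--Q_\tau^+=2w\eta\eta^\top$, Lemma \ref{rankone} shows that $Q_\tau^+$ and $Q_\tau^-$ have disjoint spectra. It remains to compare the two types.

{\bf 2. Same sign and same index.} The difference
\[
Q_1^\pm-Q_0^\pm=(e_p-e_q)(e_p-e_q)^\top+(e_a-e_b)(e_a-e_b)^\top
\]
is positive semi-definite. So the $j$th smallest eigenvalue of $Q_1^\pm$ is at least that of $Q_0^\pm$. In case of equality, take a nonzero $\phi$ lying both in the span of the first $j$ eigenvectors of $Q_1^\pm$ and in the span of the last $5-j$ eigenvectors of $Q_0^\pm$. Comparing Rayleigh quotients shows that $\phi$ is a common eigenvector for that eigenvalue, with $\phi_p=\phi_q$ and $\phi_a=\phi_b$. Subtracting row $q$ from row $p$ shows that $\phi$ is constant. Now $Q_\tau^\pm\one=3(k-w)\xi+3(k\mp w)\eta$, and $\one,\xi,\eta$ are independent. Hence the inequality is strict, except for the announced eigenvalue $0$.

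{\bf 3. The case $w=k$.} Here $Q_\tau^\pm=kC^\pm+L_\tau$ with $C^\pm=3D-\xi\xi^\top\mp\eta\eta^\top$. The eigenvalues of $C^+$ are $0,2,4,6$. Those of $C^-$ are $6$ and the roots of $(\theta-2)(\theta-4)(\theta-6)-4(\theta-3)$, one in each of $(0,2)$, $(2,4)$ and $(6,8)$. For large $k$, a coincidence not covered by step 2 can therefore involve only the eigenvalues $6k+O(1)$. For both signs, the eigenvector of $C^\pm$ for the eigenvalue $6$ is $e_p-e_q$. First order perturbation gives the eigenvalue $6k+1+2\tau+o(1)$, which separates the two types.

{\bf 4. The case $w=-1$.} Here $Q_\tau^\pm=3kD+B$, where $B=L_\tau+\xi\xi^\top\pm\eta\eta^\top$ does not depend on $k$. Let $B_1$ and $B_2$ be its diagonal blocks on $\{p,q\}$ and $\{a,b\}$, and $B_{12}$ its upper right block. The eigenvalues of $Q_\tau^\pm$ are $6k+\gamma+o(1)$ with $\gamma$ an eigenvalue of $B_1$, and $3k+\gamma+o(1)$ with $\gamma$ an eigenvalue of $B_2$. The values of $\gamma$ are as follows.
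\[
\begin{array}{c|cccc}
&Q_0^+&Q_0^-&Q_1^+&Q_1^-\\ \hline
B_1&3\pm\sqrt5&0,\ 2&4\pm\sqrt2&2\pm\sqrt2\\
B_2&2,\ 2&0,\ 2&2,\ 4&2\pm\sqrt2
\end{array}
\]
For large $k$, the only eigenvalue of type $1$ that could also occur in type $0$ is the smallest eigenvalue $\theta^*=3k+2+o(1)$ of $Q_1^+$.

If $\gamma$ is a simple eigenvalue of $B_2$ with unit eigenvector $v$, eliminating the coordinates $p,q$ gives the more precise value
\[
3k+\gamma-\frac{|B_{12}v|^2}{3k}+O(k^{-2}),\qquad B_{12}=\begin{pmatrix}0&-1\pm1\\1&\pm1\end{pmatrix}.
\]
With $v=(1,1)^\top/\sqrt2$ we get $\theta^*=3k+2-2/(3k)+O(k^{-2})$. With $v=(1,0)^\top$, the nearby eigenvalue of $Q_0^-$ is $3k+2-1/(3k)+O(k^{-2})$, which differs from $\theta^*$. Of the two nearby eigenvalues of $Q_0^+$, the smaller is less than $\theta^*$ by step 2. The other has eigenvector $e_a-e_b$ and equals $3k+2>\theta^*$. So no coincidence occurs. \epf

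\end{document}
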